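\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title[Tail conditions for starred moments]{Sharp tail conditions for the starred moments of patterned random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yadav showed that the starred moments of a patterned random matrix converge when its iid entries have mean zero, variance one and finite moments of all orders. We replace the last assumption by the optimal one, separately for each word. To a word $C$ in independent patterned matrices and their adjoints we attach an explicit combinatorial exponent $p(C)\in[2,4)$. The normalized trace of the word converges in probability to a constant, for all patterns, if and only if the entries satisfy $t^{p(C)}\PP(|\xi|>t)\to0$. The condition is already necessary for fully filled square matrices, and for a triangular matrix when the word is balanced. A moment of order $p(C)$ with a logarithmic factor gives almost sure convergence. We end with examples and two open problems.
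\end{abstract}
\maketitle

\section{Introduction}

Wigner's semicircle law can be stated for the eigenvalue distribution of an $N$ by $N$ random matrix $Z$, or for its moments $\tr Z^k$, where $\tr=N^{-1}\Tr$. The first statement needs only a finite variance. The second needs more, because one large entry can dominate a trace while hardly changing the eigenvalue distribution.

For a matrix that is not self adjoint, the moments are the normalized traces of words in the matrix and its adjoint. Their limits were described by Shlyakhtenko \cite{Sh} for Gaussian matrices with a variance profile. Dykema and Haagerup \cite{DH} and \'Sniady \cite{Sn} studied the triangular case, which leads to the DT-operators. Yadav \cite{Y} considered iid entries placed on a pattern $S\subset[0,1]^2$ whose boundary has measure zero. Assuming finite moments of all orders, he proved that every starred moment converges, in expectation and almost surely, to the integral of a path counting function.

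Much weaker assumptions are known to suffice for spectral distributions; see \cite{Z} for self adjoint matrices with a profile, \cite{CHNR,HS} for the non self adjoint case, and \cite{H} for polynomials in iid matrices. Weak convergence of spectral distributions does not control traces unless the norms are controlled too. The norms stay bounded under a fourth moment \cite{L}, and results on strong convergence need at least that much \cite{A,BvH}. With heavier tails, the largest entries create diverging singular values \cite{ABP}. In that range special words have been treated: $X^{*n}X^n$ for symmetric entries with $2+\varepsilon$ moments by Bordenave, Caputo, Chafa\"i and Tikhomirov \cite{BCCT}, and $X^n$ under a finite variance by Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}. We are not aware of an earlier exact condition for general words, even for a matrix with iid entries. This paper gives one.

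Let $\xi$ be a real or complex random variable with \textbf{mean $0$} and \textbf{variance $1$}, and let $\xi^l_{ij}$ ($1\le l\le q$, $i,j\ge1$) be independent copies of it. We study the $N$ by $N$ matrices
\[
X_l=\big(N^{-1/2}\sigma_l(i,j)\,\xi^l_{ij}\big)_{i,j\le N}.
\]
The \textbf{weights} $\sigma_l(i,j)\in[0,1]$ are deterministic and may depend on $N$. We assume throughout that
\begin{equation}\label{profile}
\sigma_l(\lceil Nx\rceil,\lceil Ny\rceil)^2\longrightarrow w_l(x,y)\quad\text{in }L^1([0,1]^2).
\end{equation}
The \textbf{approximating matrix} of a pattern $S$, as in \cite{Y}, has $\sigma(i,j)=1$ if the open cell $(\frac{i-1}N,\frac iN)\times(\frac{j-1}N,\frac jN)$ meets the interior of $S$, and $\sigma(i,j)=0$ otherwise. (We draw patterns so that the first coordinate is the row.) It always satisfies \eqref{profile}, with $w=\one_S$ if the boundary of $S$ has measure zero; see Section \ref{boundary}.

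A \textbf{configuration} is a word $C=C(1)\cdots C(m)$ in the letters $x_l,x_l^*$, and $X^C$ is the corresponding product of matrices. A word is \textbf{trivial} if it can be reduced to the empty word by deleting adjacent pairs $x_lx_l^*$ and $x_l^*x_l$. For $q=1$ this means that it is balanced, that is, it has as many starred as unstarred letters.

\begin{defn}
A \textbf{marking} of $C$ is a nonempty set $P\subset\{1,\dots,m\}$. Read $C$ cyclically. Each mark is followed by a \textbf{gap}, the possibly empty word between it and the next mark. A gap is \textbf{neutral} if it is trivial and the two marked letters around it are adjoint to each other. Every other gap is a \textbf{break}, and $r(P)$ is the number of breaks. The marking is \textbf{admissible} if no break is empty. The \textbf{critical exponent} of $C$ is
\[
p(C)=\max\Big(\{2\}\cup\Big\{\frac{4|P|}{|P|+r(P)+2}:\ P\text{ admissible}\Big\}\Big)\in[2,4).
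\]
\end{defn}

A converse statement needs some hypothesis on the pattern. For instance, $X^2=0$ for $S=[0,\frac13]\times[\frac23,1]$ and large $N$, whatever the entries are.

\begin{defn}\label{acc}
The weights \textbf{accommodate} $C$ if there is $c>0$ such that, for all large $N$, there are sets $J_0,J_1,\dots,J_m=J_0\subset\{1,\dots,N\}$ of size at least $cN$ with the following properties.
\begin{enumerate}
\item $\sigma_l\ge c$ on $J_{i-1}\times J_i$ if $C(i)=x_l$, and on $J_i\times J_{i-1}$ if $C(i)=x_l^*$.
\item $J_i=J_{i'}$ whenever the cyclic subword $C(i+1)\cdots C(i')$ is trivial.
\end{enumerate}
\end{defn}

Fully filled squares accommodate every configuration. So do any patterns with a common interior point on the diagonal, since all the $J_i$ can be taken equal. A triangle accommodates every balanced configuration (Section \ref{triangle}).

The limit $\Lambda(C)$ below is defined in \eqref{limit}. For the patterns of \cite{Y} and $m=2n$ it is Yadav's integral $\frac1{(n+1)!}\int f^{n+1}_{S,C}$.

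\begin{thm}[Main Theorem]\label{main}
Assume $\E\xi=0$, $\E|\xi|^2=1$ and \eqref{profile}. Let $C$ be a configuration of length $m$ and put $p=p(C)$.
\begin{enumerate}
\item[(a)] We have $\tr X^C\to\Lambda(C)$ in probability, provided that
\begin{equation}\label{tail}
\lim_{t\to\infty}t^{p}\,\PP(|\xi|>t)=0.
\end{equation}
\item[(b)] If the weights accommodate $C$ and \eqref{tail} fails, there are no constants $c_N$ such that $\tr X^C-c_N\to0$ in probability.
\item[(c)] If $\E\,|\xi|^p\log^{16m}(2+|\xi|)<\infty$, then $\tr X^C\to\Lambda(C)$ almost surely.
\end{enumerate}
\end{thm}

No symmetry, density or regular variation is assumed. When $p(C)=2$, condition \eqref{tail} follows from the finite variance.

The exponent has the following meaning. If the tail of $\xi$ is of order $t^{-\alpha}$, the largest entries of $X_l$ have size $N^u$ with $u=2/\alpha-1/2$. The marks are the steps at which a path uses such an entry. Along a neutral gap the path can return to the same entry at no cost, while a break costs a factor $N^{-1/2}$. The marking therefore contributes $N^{u|P|-r(P)/2}$ to $\Tr X^C$, and this must be compared with $N$. For $(xx^*)^n$ one gets $p=4n/(n+1)$, as the largest singular value in \cite{ABP} suggests. In general the best marking has breaks, so that convergence is destroyed by paths which contain cycles and do not appear in the limit formula.

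Section \ref{prelim} sets up the path expansion. Section \ref{upper} proves (a) and (c), and Section \ref{lower} proves (b). Section \ref{discussion} contains examples, consequences and open problems. The plan of taking a second moment and then estimating nonnegative sums over graphs appears in \cite{BCCT}. We also use standard tools from decoupling theory \cite{dlPM}.

\section{Preliminaries and Definitions}\label{prelim}

We write $[N]=\{1,\dots,N\}$ and $\|Y\|_\theta=(\E|Y|^\theta)^{1/\theta}$ for every $\theta>0$. The letter $c$ denotes positive constants independent of $N$. We write $Y_N=O_P(b_N)$ if $Y_N/b_N$ is tight, and $Y_N=o_P(b_N)$ if it tends to zero in probability. For matrix entries these statements are uniform in the row and column. All words have length at most $m$. The terms ``color'' and ``social'' below are adapted from \cite{Y}.

A \textbf{diagram} $H$ for a nonempty word $g$ consists of a graph and $k=k(H)\in\{1,2\}$ paths which together use all its edges. The graph is finite, connected and directed, and may have loops. Its edges have labels in $[q]$, and no two edges have the same label, source and target. Each path reads $g$: its $i$th step crosses an edge of label $l$ forwards if $g(i)=x_l$ and backwards if $g(i)=x_l^*$. We use two kinds of diagrams.
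\begin{itemize}
\item In a \textbf{trace diagram}, $g=C$ and the paths are closed.
\item In an \textbf{entry diagram} for $a,b\in[N]$, the paths start at a vertex \textbf{pinned} to $a$ and end at a vertex pinned to $b$. These vertices coincide exactly when $a=b$.
\end{itemize}
The \textbf{multiplicity} $m_e$ is the total number of steps on the edge $e$, and $|H|=\sum_em_e\le2m$. An edge is \textbf{single} if $m_e=1$. A diagram is \textbf{social} if it has no single edge. A \textbf{double tree} is a diagram with one closed path whose graph is a tree with all multiplicities equal to $2$. Note that a closed path in a tree always reads a trivial word.

Elements of $[N]$ are \textbf{colors}. A \textbf{coloring} is an injective map $\phi$ from the vertices to $[N]$ that respects the pins. It sends distinct edges $e$ to distinct \textbf{positions} $\phi(e)=(l,i,j)$. For a diagram $G$ with one path, let $T_G$ be the sum over all colorings of the product of the matrix entries read along the path. Sorting the terms of a matrix product by their coincidences of colors (as in \cite{M}) gives finite sums over isomorphism classes,
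\begin{equation}\label{expand}
\Tr X^C=\sum_{G\text{ trace diagram}}T_G,\qquad (X^g)_{ab}=\sum_{G\text{ entry diagram}}T_G .
\end{equation}
Writing $l(e),e^-,e^+$ for the label, source and target of $e$, we put
\begin{equation}\label{limit}
\Lambda(C)=\sum_{G\text{ double tree for }C}\ \int_{[0,1]^{V(G)}}\prod_e w_{l(e)}(y_{e^-},y_{e^+})\,dy .
\end{equation}
For $m=2n$ each double tree has $(n+1)!$ colorings by $[n+1]$, which accounts for the normalization in Yadav's formula.

For a diagram $G$ with one path we define a finite family $\cH(G)$ of social diagrams. If $G$ is social, $\cH(G)=\{G\}$. Otherwise $\cH(G)$ consists of the diagrams with two paths, each forming a copy of $G$, which coincide at every step on a single edge of $G$. Put
\[
\Phi_0(H)=\#\{\text{unpinned vertices}\}-|H|/2 .
\]
A social diagram has at most $|H|/2+1$ vertices, with equality only for a tree with all multiplicities $2$. A closed path in a tree cannot cross an edge exactly once. Hence, if $G$ is not a double tree and $H\in\cH(G)$,
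\begin{equation}\label{count}
\Phi_0(H)\le\begin{cases}\phantom{-}1/2&\text{for trace diagrams},\\ -1/2&\text{for entry diagrams with }a=b.\end{cases}
\end{equation}

Take $2m$ independent copies of the array $(\xi^l_{ij})$, the first being the array itself. At each position let $\eta$ be $1$ plus the sum of their absolute values. This iid array inherits each moment or tail condition that we impose on $\xi$. Define
\[
Z_N(H)=N^{-|H|/2}\sum_{\phi}\prod_e\eta_{\phi(e)}^{m_e}.
\]
Put $K=N^{1/(8m)}$, and let $Z_N^>(H)$ be the part of this sum in which some $\eta_{\phi(e)}$ exceeds $K$. Then
\begin{equation}\label{split}
Z_N(H)\le N^{\Phi_0(H)+1/4}+Z_N^>(H).
\end{equation}

We quote two results. The first is the \textbf{decoupling inequality} of de la Pe\~na and Montgomery-Smith \cite[Theorem 1]{dlPM}. Let $(Y_i)$ be a finite independent family, with independent copies $(Y_i^{(1)}),\dots,(Y_i^{(n)})$, and let the functions $f_{i_1\dots i_n}$ take values in a Banach space. For sums over distinct indices, and a constant $c_n$ depending only on $n$,
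\[
\PP\Big(\Big\|\sum f_{i_1\dots i_n}(Y_{i_1},\dots,Y_{i_n})\Big\|\ge t\Big)
\le c_n\PP\Big(c_n\Big\|\sum f_{i_1\dots i_n}(Y^{(1)}_{i_1},\dots,Y^{(n)}_{i_n})\Big\|\ge t\Big).
\]
The second is \textbf{Bonami's inequality} \cite{B}. A polynomial $f$ of degree at most $m$ in independent uniform signs satisfies $\|f\|_s\le(s-1)^{m/2}\|f\|_2$ for $s\ge2$. With the inequalities of Markov and of Paley and Zygmund it gives, for $N\ge3$,
\begin{align}
\PP\big(|f|>e(2\log N)^{m/2}\|f\|_2\big)&\le N^{-2},\label{bon1}\\
\PP\big(|f|^2\ge\tfrac12\|f\|_2^2\big)&\ge9^{-m}/4.\label{bon2}
\end{align}

\section{Asymptotic moments under the tail condition}\label{upper}

We first reduce the problem to the nonnegative sums $Z_N(H)$.

\begin{lemma}\label{reduce}
Let $G$ be a diagram with one path, and let $b_N>0$. If $Z_N(H)=O_P(b_N^{k(H)})$ for all $H\in\cH(G)$, then $T_G=O_P(b_N)$. The same holds with $o_P$. If $G$ is a trace diagram and $(\log N)^mZ_N(H)/b_N^{k(H)}\to0$ almost surely for all $H\in\cH(G)$, then $T_G/b_N\to0$ almost surely.
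\end{lemma}

\begin{proof}
If $G$ is social, $|T_G|\le Z_N(G)$. Otherwise let $\widetilde T$ be obtained from $T_G$ by using a separate copy of the array for each edge. By the decoupling inequality it is enough to treat $\widetilde T$. For the almost sure statement, we apply that inequality to the vector $(T_G/b_N)_{N_0\le N\le N_1}$ in the supremum norm and let $N_1\to\infty$.

Condition on the arrays of the edges that are not single, and expand $|\widetilde T|^2$. A pair of colorings has mean zero unless the two agree on all single edges. The remaining pairs are colorings of diagrams in $\cH(G)$. So the conditional second moment is at most $\sum_{H\in\cH(G)}Z_N(H)$, and Chebyshev's inequality gives the first two statements.

For the last statement, we claim that the array of a single edge may be replaced by the difference of two independent copies. Given the other arrays, $\widetilde T/b_N=\sum_ic_{N,i}\xi_i$ is linear in that array. Suppose that $\sum_ic_{N,i}(\xi_i-\xi_i')\to0$ almost surely. Inserting random signs and using \eqref{bon2}, we get $\sum_i|c_{N,i}|^2\min(1,|\xi_i-\xi_i'|^2)\to0$ in probability. This variable is bounded by $\sum_i|c_{N,i}|^2$, and its mean is a fixed positive fraction of the bound. Hence $\sum_i|c_{N,i}|^2\to0$, and so $\sum_ic_{N,i}\xi_i'\to0$ in probability. Fixing $(\xi_i)$ by Fubini's theorem, we conclude that $\sum_ic_{N,i}\xi_i\to0$ almost surely. This proves the claim.

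Make this replacement for each single edge in turn, and multiply the differences by independent signs, which does not change their law. The second moment with respect to the signs is again at most $\sum_HZ_N(H)$. Now apply \eqref{bon1} and the Borel--Cantelli lemma.
\end{proof}

The sums $Z_N(H)$ usually have infinite mean. We estimate them with a different fractional moment at each vertex.

\begin{lemma}\label{frac}
Let $\theta_0=1/|H|$. Choose $\theta_v\in[\theta_0,1]$ for every vertex, with $\theta_v=\theta_0$ at pinned vertices, and put $\theta_e=\max(\theta_{e^-},\theta_{e^+})$. For nonnegative functions $F_e$,
\[
\Big\|\sum_\phi\prod_eF_e(\eta_{\phi(e)})\Big\|_{\theta_0}\le\prod_{v\text{ unpinned}}N^{1/\theta_v}\prod_e\|F_e(\eta)\|_{\theta_e}.
\]
\end{lemma}

\begin{proof}
List the unpinned vertices as $v_1,\dots,v_n$ so that $\theta_j:=\theta_{v_j}$ is nondecreasing. Let $E_j$ be the set of edges whose last unpinned endpoint is $v_j$, and let $E_0$ be the set of edges with only pinned endpoints. Then $\theta_e=\theta_j$ on $E_j$. For a coloring $\psi$ of the pinned vertices and $v_1,\dots,v_j$, let $R_j(\psi)$ be the sum over all extensions of $\psi$ of the product over $E_{j+1}\cup\dots\cup E_n$. Thus $R_n=1$ and
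\[
R_{j-1}(\psi)=\sum_{\psi'}R_j(\psi')\prod_{e\in E_j}F_e(\eta_{\psi'(e)}),
\]
where $\psi'$ runs over the at most $N$ extensions of $\psi$ to $v_j$. The factors of each summand are independent, because colorings are injective. Since $t\mapsto t^{\theta_j}$ is subadditive,
\[
\|R_{j-1}(\psi)\|_{\theta_{j-1}}\le\|R_{j-1}(\psi)\|_{\theta_j}\le N^{1/\theta_j}\max_{\psi'}\|R_j(\psi')\|_{\theta_j}\prod_{e\in E_j}\|F_e(\eta)\|_{\theta_j}.
\]
Iterate, and multiply $R_0$ by the independent factors from $E_0$.
\end{proof}

Let $\alpha\in[2,4)$. For an unpinned vertex put $\mu_v=\max(\alpha,\max_{e\ni v}m_e)$. We call $v$ \textbf{heavy} if $\mu_v>\alpha$ and \textbf{light} otherwise. Set
\[
\Phi_\alpha(H)=\sum_{v\text{ unpinned}}\frac{\mu_v}\alpha-\frac{|H|}2 .
\]
This is continuous in $\alpha$, and it equals $\Phi_0(H)$ if no vertex is heavy. Take $\theta_v=\alpha/\mu_v$ in Lemma \ref{frac}, so that $m_e\theta_e\le\alpha$ for every edge. If $\E|\xi|^\alpha<\infty$, we obtain
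\begin{equation}\label{Zbound}
Z_N(H)=O_P(N^{\Phi_\alpha(H)}),\qquad
\|Z_N^>(H)\|_{1/|H|}\le cN^{\Phi_\alpha(H)}\|\eta\one_{\eta>K}\|_\alpha .
\end{equation}
For the second bound, put the indicator on one edge at a time and add.

We now compare $\Phi_\alpha$ with markings. Put $u=2/\alpha-1/2\in(0,\frac12]$. The \textbf{value} of a marking is
\[
\gamma_\alpha(P)=u|P|-r(P)/2,
\]
and we set $\gamma_\alpha(\emptyset)=0$. By the definition of $p=p(C)$, every admissible marking has $\gamma_p(P)\le1$. If $p>2$, equality is attained.

An \textbf{inner marking} of a word $g$ is a nonempty set $Q$ of its letters, containing neither the first nor the last, such that none of the $|Q|-1$ gaps between consecutive marks is an empty break. Let $r(Q)$ be the number of breaks among these gaps, plus $2$ for the two ends of $g$. Let $\beta_\alpha(g)$ be the maximum of $u|Q|-r(Q)/2$, or $-\infty$ if there is no inner marking. Finally, put $\tau=\tau(g,a,b)=0$ if $a=b$ and $g$ is trivial, and $\tau=-1/2$ otherwise.

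\begin{lemma}\label{forest}
Let $H$ be a social diagram with $k$ paths. If it is a trace diagram, then $\Phi_p(H)\le k$. If it is an entry diagram for $g$, then $\Phi_\alpha(H)\le k\max(\tau,\beta_\alpha(g))$ for every $\alpha\in[2,4)$.
\end{lemma}

\begin{proof}
In the first case take $\alpha=p$. If no vertex is heavy or pinned, then $\Phi_p=\Phi_0\le1$. So we assume that there is such a vertex.

Order the edges by decreasing multiplicity, breaking ties arbitrarily. Each heavy vertex \textbf{selects} its first incident edge. Each light vertex selects the first edge of a shortest undirected route to the set of heavy or pinned vertices. Pinned vertices select nothing. An edge selected by two distinct endpoints is a \textbf{root}. The components of the graph formed by all vertices and the selected edges are \textbf{clusters}.

The edge selected by a heavy vertex has no light endpoint. Following selections from any vertex, we therefore reach a heavy or pinned vertex, and then move to earlier and earlier edges. We stop at a pinned vertex, a root or a selected loop. Each cluster contains exactly one such object. A cluster with a pinned vertex or a root has one edge fewer than it has vertices, so it is a tree. Both endpoints of a root $f$ are heavy, with $\mu_v=m_f$.

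If $v$ selects $e$, then $\mu_v/\alpha=\max(1,m_e/\alpha)$. For each path $\omega$, let $P_\omega$ be the set of its steps on roots, and let $U_\omega$ be the number of its steps on unselected edges. Collecting terms edge by edge gives
\begin{equation}\label{identity}
\Phi_\alpha(H)=\sum_\omega\Big(u|P_\omega|-\frac{U_\omega}2\Big)-\Delta,\qquad
\Delta=\sum_{\substack{e\text{ selected,}\\ \text{not a root}}}\Big(\frac{m_e}2-\max\Big(1,\frac{m_e}\alpha\Big)\Big).
\end{equation}
Here $\Delta\ge0$, because $m_e\ge2$ and $\alpha\ge2$.

Consider a gap between consecutive steps of $P_\omega$ that contains no unselected step. It stays in the tree of the preceding root $f$ and does not cross $f$. Hence it returns to the endpoint of $f$ where it started, and the next mark crosses $f$ in the opposite direction. Such a gap is neutral. In other words, \emph{every break contains an unselected step}.

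For a trace diagram it follows that $P_\omega$ is either empty, or admissible with $r(P_\omega)\le U_\omega$. Each summand in \eqref{identity} is thus at most $\gamma_p(P_\omega)\le1$.

Consider an entry diagram. If $P_\omega\ne\emptyset$, there are also unselected steps before the first mark and after the last, since pinned vertices and roots lie in different clusters. So $P_\omega$ is an inner marking with $r(P_\omega)\le U_\omega$, and the summand is at most $\beta_\alpha(g)$. If $P_\omega=\emptyset$ and $U_\omega=0$, the path stays in the tree of one pinned vertex, so $a=b$ and $g$ is trivial. Hence the summand is at most $\tau$ whenever $P_\omega=\emptyset$.
\end{proof}

Condition \eqref{tail} does not give a finite moment of order $p$. To use it we need to understand the case of equality.

\begin{lemma}\label{tight}
Let $\alpha=p>2$. Let $H$ be a social trace diagram with $k$ paths and a heavy vertex, and suppose $\Phi_p(H)=k$. Then every heavy vertex lies on a root, and $m_e<\mu_v$ whenever $e$ is not a root and $v$ is an endpoint of $e$.
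\end{lemma}

\begin{proof}
However ties are broken, equality forces $\Delta=0$, $P_\omega\ne\emptyset$ and $U_\omega=r(P_\omega)$. As $p>2$, every selected edge other than a root has multiplicity $2$. So all heavy vertices select roots, and all clusters are trees containing a root. Each break contains exactly one unselected step, and neutral gaps contain none.

Let $v$ be light. A gap with an unselected step at $v$ must join $v$ to the root of its cluster by selected edges. It therefore crosses the edge selected by $v$, which has multiplicity $2$. So at most two unselected steps touch $v$, and every edge at $v$ has multiplicity $2<p=\mu_v$.

Let $v$ be heavy, with root $f$ joining $v$ to $v'$. Suppose that another edge $e$ at $v$ has $m_e=m_f$. Then $e$ is unselected.

\textbf{Case 1: $e$ has an endpoint outside $\{v,v'\}$.} Among the edges of this multiplicity put $e$ first and $f$ second. Now $v$ selects $e$ and $v'$ selects $f$. So $f$ is selected but is not a root, and $\Delta>0$. This is a contradiction.

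\textbf{Case 2: all endpoints of $e$ are in $\{v,v'\}$.} Remove the steps on $f$ from $P_\omega$, and call the result $P'_\omega$. If it is nonempty, each of its gaps ends in a cluster other than that of $f$. If such a gap has no unselected step, it is a gap of $P_\omega$ and is neutral. Otherwise its last unselected step ends in that other cluster, and so is not on $e$. Hence $P'_\omega$ is admissible, and $r(P'_\omega)$ is at most $U_\omega$ minus the number of steps of $\omega$ on $e$. Whether or not the sets $P'_\omega$ are empty, \eqref{identity} gives
\[
k\le\sum_\omega\gamma_p(P'_\omega)+um_f-m_e/2<k,
\]
because $u<1/2$. This is again a contradiction.
\end{proof}

\begin{lemma}\label{trees}
Let $G$ be a double tree, and let $T_G^K$ be $T_G$ with each $\xi$ replaced by $\xi\one_{|\xi|\le K}$. If $G$ is a trace diagram, then $T_G/N$ converges in probability, and $T_G^K/N$ almost surely, to the integral attached to $G$ in \eqref{limit}. If $G$ is an entry diagram, then $T_G=\E T_G+o_P(1)$.
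\end{lemma}

\begin{proof}
Each edge contributes a factor $\sigma^2|\xi|^2/N$. For a trace diagram, $\E T_G/N$ tends to the integral by \eqref{profile}, and $\E|T_G-T_G^K|/N\le m\E|\xi|^2\one_{|\xi|>K}\to0$. Two colorings give independent terms unless they share a position, and then they share two colors. So $T_G^K/N$ has variance $O(K^{2m}N^{-2})=O(N^{-7/4})$, which is summable. For an entry diagram we have $\E|T_G-T_G^K|\to0$ in the same way. Dependent terms now share an unpinned color, so $T_G^K$ has variance $O(K^{2m}/N)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By \eqref{expand} and Lemmas \ref{reduce} and \ref{trees}, it suffices to prove $Z_N(H)=o_P(N^k)$, where $G$ is not a double tree, $H\in\cH(G)$ and $k=k(H)$. By Lemma \ref{forest}, $\Phi_p(H)\le k$.

If $p=2$, then $\E|\xi|^p<\infty$, and the claim follows from \eqref{count}, \eqref{split} and \eqref{Zbound}. Let $p>2$. All moments of order below $p$ are finite. If $\Phi_p(H)<k$, apply \eqref{Zbound} with $\alpha$ slightly smaller than $p$.

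Suppose $\Phi_p(H)=k$. By \eqref{count} there is a heavy vertex, so Lemma \ref{tight} applies. By \eqref{tail}, with probability tending to one, $\eta\le N^{2/p}$ at all $qN^2$ positions. We use Lemma \ref{frac} with
\[
F_e(t)=t^{m_e}\one_{t\le N^{2/p}},\qquad
\theta_v=\begin{cases}1&v\text{ light},\\ (p+\delta)/\mu_v&v\text{ heavy}.\end{cases}
\]
By Lemma \ref{tight}, for small $\delta>0$ we have $\theta_v\le1$, and $m_e\theta_e<p$ for every edge that is not a root. These edges contribute bounded factors. Each light vertex contributes $N$. Since \eqref{tail} gives $\E\eta^{p+\delta}\one_{\eta\le t}=o(t^\delta)$, a root $f$ and its two endpoints contribute
\[
\big(N^2\,\E\eta^{p+\delta}\one_{\eta\le N^{2/p}}\big)^{m_f/(p+\delta)}=o(N^{2m_f/p}).
\]
There is at least one root, so $Z_N(H)=o_P(N^{\Phi_p(H)})=o_P(N^k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $H$ be any social trace diagram, with $k$ paths. For $2^j\le N\le2^{j+1}$, we have $Z_N^>(H)\le2^mY_j$, where $Y_j$ is the same sum at size $2^{j+1}$ and with threshold $2^{j/(8m)}$. The bound \eqref{Zbound} holds for any threshold. Since $p<4$, it combines with Lemma \ref{forest} and our assumption to give $\|Y_j\|_{1/|H|}\le c\,2^{jk}j^{-4m}$. As $|H|\le2m$,
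\[
\sum_j\E\big(j^m2^{-jk}Y_j\big)^{1/|H|}\le c\sum_jj^{-3/2}<\infty .
\]
Thus $(\log N)^mZ_N^>(H)/N^k\to0$ almost surely. If $G$ is not a double tree, then \eqref{count}, \eqref{split} and Lemma \ref{reduce} give $T_G/N\to0$ almost surely. If $G$ is a double tree, use $|T_G-T_G^K|\le Z_N^>(G)$ and Lemma \ref{trees}.
\end{proof}

\begin{remark}
The version with expectations is the classical part of the argument. If $\E|\xi|^m<\infty$, then $\E T_G=0$ unless $G$ is social, and \eqref{count} gives $\E\tr X^C\to\Lambda(C)$. Under \eqref{tail} alone the expectation need not exist.
\end{remark}

The same estimates control single entries, which we need for the converse. For a trivial word $g$, let $\kappa(g,a)=\sum_G\E T_G$, summed over the double trees for $g$ pinned to $a$. Put $\kappa=1$ for the empty word. These numbers are nonnegative and bounded uniformly in $N$ and $a$.

\begin{corollary}\label{entries}
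Let $\alpha\in[2,4)$ and $\E|\xi|^\alpha<\infty$. Then $(X^g)_{ab}=O_P(N^{\max(\tau,\beta_\alpha(g))})$. If $g$ is trivial and $\beta_\alpha(g)\le0$, then $(X^g)_{aa}=\kappa(g,a)+o_P(1)$.
\end{corollary}

\begin{proof}
The first statement follows from Lemma \ref{reduce}, \eqref{Zbound} and Lemma \ref{forest}. For the second, let $G$ not be a double tree and let $H\in\cH(G)$. Then $\Phi_0(H)\le-1/2$ and $\Phi_\alpha(H)\le0$, so $Z_N(H)=o_P(1)$ by \eqref{split} and \eqref{Zbound}. Conclude with Lemmas \ref{reduce} and \ref{trees}.
\end{proof}

\section{Necessity of the tail condition}\label{lower}

We now prove Theorem \ref{main}(b). Assume that the weights accommodate $C$ and that \eqref{tail} fails, so that $p>2$. Suppose for a contradiction that $\tr X^C-c_N\to0$ in probability. The difficulty is that different paths might cancel. We will insert a few large entries and take a difference of traces which isolates an explicit polynomial.

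If $\xi$ is supported on a line, that line passes through $0$. Multiplying $\xi$ by a constant of modulus one changes $\tr X^C$ by a fixed phase. We may therefore assume that $\xi$ is either real or not supported on any line.

\subsection{The choice of a marking}
Let $\alpha=\sup\{s:\E|\xi|^s<\infty\}\in[2,p]$ and $u=2/\alpha-1/2$. Let $\gamma$ be the largest value $\gamma_\alpha(P)$ of an admissible marking. Then $\gamma=1$ if $\alpha=p$, and $\gamma>1$ otherwise. Let $r$ be the largest number of breaks in an admissible marking of value $\gamma$. The admissible markings of value $\gamma$ with $r$ breaks are called \textbf{extremal}. They all have the same number $M$ of marks, and their breaks cut the marks into $L=\max(r,1)$ \textbf{blocks}. Within a block the marked letters alternate between some $x_l$ and $x_l^*$.

\begin{lemma}\label{onebreak}
If $r=1$, then $C$ has no marking without breaks.
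\end{lemma}

\begin{proof}
Such a marking would make $C$ trivial. Let $g$ be the break of an extremal marking. If $M$ is even, the word running from the first to the last mark of the block is trivial. Then $g$ is trivial and the marks around it are adjoint, so $g$ is not a break. If $M$ is odd, that word reduces to its first letter $y$. Then $g$ reduces to $y^*$, so $g=g_1y^*g_2$ with $g_1,g_2$ trivial. Marking this $y^*$ as well removes the break and increases the value, which is impossible.
\end{proof}

Let $d$ be the largest total length of the breaks of an extremal marking. Call a marking \textbf{degenerate} if it has exactly two blocks, both of even size, and its two breaks are single letters adjoint to each other. Fix an extremal marking $P_0$ whose breaks have total length $d$, and choose it nondegenerate if possible. If $P_0$ is degenerate, then $d=r=2$, so all extremal markings attain $d$ and all are degenerate.

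Let $\pi_0:P_0\to[L]$ number the blocks, and let $l_j$ be the label of block $j$. For a mark $i$ in block $j$, put $(A_j,B_j)=(J_{i-1},J_i)$ if $C(i)$ is unstarred, and $(A_j,B_j)=(J_i,J_{i-1})$ otherwise. By Definition \ref{acc}, this pair does not depend on the mark, and $\sigma_{l_j}\ge c$ on $A_j\times B_j$.

\subsection{Inserting large entries}
Let $\varepsilon>0$ be small in terms of $C$ and $\alpha$. Put $\alpha_-=\max(2,\alpha-\varepsilon)$ and $\alpha_+=\min(p,\alpha+\varepsilon)$. Then $\E|\xi|^{\alpha_-}<\infty$ and $\limsup_{t\to\infty}t^{\alpha_+}\PP(|\xi|>t)>0$. By summing over dyadic intervals, we find a sequence $t\to\infty$ along which
\[
\rho:=\PP(t<|\xi|\le2t)\ge ct^{-\alpha_+}.
\]
From now on $N=\lceil t^{\alpha_+/2}\rceil$, so that $N^2\rho\ge c$. Put
\[
h=t/\sqrt N\asymp N^{2/\alpha_+-1/2},\qquad b_N=h^MN^{-r/2}.
\]
Then $b_N\ge cN^{\gamma-O(\varepsilon)}$, and $b_N\asymp N$ if $\alpha=p$. In all cases $b_N\ge cN$.

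For each $j\in[L]$ choose, independently of everything else, a uniform pair $(a_j,a_j')\in A_j\times B_j$ and a variable $\zeta_j$ with the law of $\xi$ conditioned on $t<|\xi|\le2t$. For $I\subset[L]$, let $X_I$ be the tuple of matrices obtained by overwriting $\xi^{l_j}_{a_ja_j'}$ with $\zeta_j$, successively for $j\in I$. Define
\[
D=\sum_{I\subset[L]}(-1)^{L-|I|}\Tr X_I^C .
\]

\begin{lemma}\label{contig}
$D=o_P(N)$.
\end{lemma}

\begin{proof}
After the $j$th insertion alone, the law of the array has a density with respect to the iid law. This density is the number of entries of label $l_j$ in $A_j\times B_j$ with modulus in $(t,2t]$, divided by its mean. Its second moment is at most $1+(|A_j||B_j|\rho)^{-1}=O(1)$. So an event whose iid probability tends to zero keeps this property after one insertion.

The same then holds for several insertions, by induction. Indeed, the conditional probability that the last insertion produces the event is a bounded function of the array before it. This function tends to zero in probability under the iid law, and hence also after the earlier insertions. Therefore $\Tr X_I^C=Nc_N+o_P(N)$ for each $I$, and the constants cancel in $D$.
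\end{proof}

The $2L$ colors $a_j,a_j'$ are distinct with probability $1-O(1/N)$. We condition on distinct values for them and on the $\zeta_j$. All estimates below are uniform in these data. The $j$th insertion adds $\tilde z_j$ to one entry of $X_{l_j}$, where
\[
\tilde z_j=z_j(1+o_P(1)),\qquad z_j=\sigma_{l_j}(a_j,a_j')\zeta_j/\sqrt N,\qquad ch\le|z_j|\le2h .
\]
Expanding the products gives
\begin{equation}\label{D}
D=\sum_{(P,\pi)}\tilde z^{P,\pi}\prod_{\text{gaps }g\text{ of }P}(X^g)_{y_gy'_g}.
\end{equation}
Here $P$ is a marking and $\pi:P\to[L]$ is a surjection such that $C(i)$ has label $l_{\pi(i)}$. If $\pi(i)=j$, an unstarred mark $i$ is a step from $a_j$ to $a_j'$ with factor $\tilde z_j$. A starred mark is the reverse step with the conjugate factor. The product of these factors is $\tilde z^{P,\pi}$. The gap $g$ runs from the end $y_g$ of one mark to the start $y_g'$ of the next.

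Call a gap \textbf{closed} if it is trivial and $y_g=y_g'$, and \textbf{open} otherwise. Equivalently, a closed gap is a neutral gap with the same value of $\pi$ on both sides. Thus $\tau_g:=\tau(g,y_g,y_g')$ is $0$ for closed gaps and $-1/2$ for open gaps. Terms with an empty open gap vanish, and we discard them. For the others put
\[
\Psi(P,\pi)=u|P|+\sum_g\max(\tau_g,\beta_\alpha(g)),
\]
and call the pair \textbf{principal} if $\Psi(P,\pi)=\gamma$.

\begin{lemma}\label{principal}
We always have $\Psi\le\gamma$. In a principal pair, $P$ is extremal, the open gaps are exactly the breaks, and $\beta_\alpha(g)<\tau_g$ for every gap. The pair $(P_0,\pi_0)$ is principal.
\end{lemma}

\begin{proof}
Refine $P$ by adding an optimal inner marking $Q_g$ in each gap with $\beta_\alpha(g)\ge\tau_g$. The resulting marking $P'$ is admissible. Let $R$ be the number of unrefined open gaps plus $\sum r(Q_g)$. Then $r(P')\le R$ and
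\[
\Psi=u|P'|-R/2\le\gamma_\alpha(P')\le\gamma .
\]
Suppose that equality holds. Then $R=r(P')\le r\le L$. If $L\ge2$, there are at least $L$ open gaps, because $\pi$ is onto. Since $r(Q_g)\ge2$, any refinement would give $R>L$, both for $L\ge2$ and for $L=1$. So no gap is refined, $P$ has value $\gamma$, and its open gaps are its breaks. For $L\ge2$ this gives $r(P)=r$. For $r=0$ that equality is clear, and for $r=1$ it follows from Lemma \ref{onebreak}.

Finally, the open gaps of $(P_0,\pi_0)$ are its breaks, so $\Psi(P_0,\pi_0)\ge\gamma_\alpha(P_0)=\gamma$.
\end{proof}

Apply Corollary \ref{entries} with the exponent $\alpha_-$. Each term of \eqref{D} is $O_P(N^{\Psi+O(\varepsilon)})$. The finitely many numbers $\Psi$ do not depend on $\varepsilon$, so for small $\varepsilon$ all nonprincipal terms are $o_P(b_N)$. For small $\varepsilon$ we also have $\beta_{\alpha_-}(g)<\tau_g$ in every principal term. There a break gives a factor $O_P(N^{-1/2})$, and a neutral gap gives $\kappa(g,y_g)+o_P(1)$. Hence
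\begin{equation}\label{D0}
D=D_0+o_P(b_N),\qquad D_0=\sum_{(P,\pi)\text{ principal}}\kappa_{P,\pi}\,z^{P,\pi}\prod_{\text{breaks }g}(X^g)_{y_gy_g'},
\end{equation}
where $\kappa_{P,\pi}\ge0$ is the product of the $\kappa(g,y_g)$ over the neutral gaps.

Moreover $\kappa_{P_0,\pi_0}\ge c$. To see this, reduce a neutral gap to the empty word and glue the steps that cancel each other. This gives a double tree in which visits to the same vertex are separated by trivial subwords. By Definition \ref{acc}(2), each vertex is associated with one set $J_i$. The colorings that use these sets contribute at least $c$ to $\kappa(g,y_g)$.

\subsection{The principal terms do not cancel}

\begin{lemma}\label{anti}
There is $c>0$ such that $\PP(|D_0|\ge cb_N)\ge c$ for all large $N$ in our sequence.
\end{lemma}

\begin{proof}
\textbf{Case 1: $r=0$, or $P_0$ is degenerate.} If $r=0$, every term of $D_0$ equals $\kappa_{P,\pi}|z_1|^M$. If $P_0$ is degenerate, every term is $\kappa_{P,\pi}$ times powers of $|z_1|$ and $|z_2|$ times the squared modulus of a matrix entry. In both cases all terms are nonnegative. The term of $(P_0,\pi_0)$ is at least $cb_N$ in the first case, and at least $cb_N$ times a copy of $|\xi|^2$ in the second.

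\textbf{Case 2: $r\ge1$ and $P_0$ is nondegenerate.} Realize the entry at each position $e$ as
\[
\xi_e=\tfrac12(\xi'_e+\xi''_e)+s_e\delta_e,\qquad\delta_e=\tfrac12(\xi'_e-\xi''_e),
\]
with independent copies $\xi'_e,\xi''_e$ of $\xi$ and independent signs $s_e$. Now $D_0$ has degree at most $d$ in the entries and their conjugates. For a set $F$ of $d$ positions, the coefficient of $\prod_{e\in F}s_e$ therefore comes only from monomials that contain each entry of $F$ exactly once. It has the form
\[
W_F=\sum_{\chi\in\{1,*\}^F}c_\chi\prod_{e\in F}\delta_e^{\chi_e},
\]
where $\delta^*=\bar\delta$, and $\chi$ records the direction in which each position is crossed. By \eqref{bon2} it suffices to prove
\begin{equation}\label{goal}
\PP\Big(\sum_F|W_F|^2\ge cb_N^2\Big)\ge c .
\end{equation}

Give the $d-r$ interior vertices of the breaks of $(P_0,\pi_0)$ distinct colors from the corresponding sets $J_i$, avoiding all $a_j,a_j'$. The $d$ steps of the breaks then use distinct positions. Indeed, a repetition within one break would make it a closed gap of length two, and a repetition between two breaks would make $P_0$ degenerate. Call the resulting sets $F$ \emph{good}. Each arises from boundedly many choices of colors, so there are at least $cN^{d-r}$ good sets.

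Fix a good $F$. Each $c_\chi$ is a sum of nonnegative multiples of monomials $z^{P,\pi}$. In every contributing term, the marks and the steps of the breaks form a closed path, which enters $a_j$ as often as it leaves. So the number of factors $z_j$ minus the number of factors $\bar z_j$ is determined by $F$ and $\chi$. All terms of $c_\chi$ thus have the same phase. For the $\chi$ that comes from $(P_0,\pi_0)$ we get
\[
|c_\chi|\ge ch^MN^{-d/2}.
\]
If $\xi$ is real, then the $z_j$ are real, and the parity of the number of factors $z_j$ is determined by $F$ alone. In that case $|\sum_\chi c_\chi|\ge ch^MN^{-d/2}$ as well.

We claim that
\begin{equation}\label{oneF}
\PP\big(|W_F|\ge ch^MN^{-d/2}\big)\ge c .
\end{equation}
For real $\xi$ this is clear, since $W_F=(\sum_\chi c_\chi)\prod_e\delta_e$. Otherwise $\delta_e$ is not supported on a line, so $\delta_e$ and $\bar\delta_e$ are linearly independent random variables. By independence, the $2^d$ products $\prod_e\delta_e^{\chi_e}$ are linearly independent too. Their joint law does not depend on $N$ or $F$. By compactness, no sequence of their linear combinations with $\max|c_\chi|=1$ tends to zero in probability. This proves \eqref{oneF}.

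The proportion of good sets for which the event in \eqref{oneF} occurs lies in $[0,1]$ and has mean at least $c$. It is therefore at least $c/2$ with probability at least $c/2$. On that event $\sum_F|W_F|^2$ is at least a constant times $N^{d-r}h^{2M}N^{-d}=b_N^2$. This proves \eqref{goal}.
\end{proof}

By \eqref{D0} and Lemma \ref{anti}, $|D|\ge cN$ with probability bounded away from zero along our sequence. This contradicts Lemma \ref{contig}, and Theorem \ref{main}(b) is proved. \qed

\section{Further results and Discussion}\label{discussion}

\subsection{Relation between configuration and exponent}
If a marking has $\nu$ neutral gaps and $r$ breaks, then $|P|=\nu+r$ and
\begin{equation}\label{nu}
\frac{4|P|}{|P|+r+2}=2+\frac{2(\nu-2)}{\nu+2r+2}.
\end{equation}
So a finite variance suffices for all patterns exactly when no admissible marking has three or more neutral gaps. For $q=1$, $\nu$ is at most the number of cyclic changes between $x$ and $x^*$. This gives the following values.

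For $C=x^ax^{*b}$ we have $p(C)=2$. For the words $C=(x^ax^{*a})^n$ of \cite{Sn}, we have $\nu\le2n$, and marking the first and last letter of each period gives $\nu=2n$ and $r=0$. Hence $p(C)=4n/(n+1)$ for every $a\ge1$.

For $C=(xx^*)^2x$ every admissible marking has $r\ge1$ and $\nu+2r\le5$. Marking the first four letters shows that $p(C)=16/7$. Thus a word whose limit is zero can need more than a finite variance.

Breaks matter for balanced words as well. Consider
\[
C=(x^*xx^*x)\,x\,(xx^*x)\,x\,(xx^*xx^*)\,x^*x^*x^* .
\]
The lattice path that goes up at $x$ and down at $x^*$ crosses each level at most four times. The marks of a block all cross the same level, so a block has at most four marks. Markings with $r\le2$ therefore give at most $8/3$. Since $\nu\le8$, markings with $r\ge3$ give at most $11/4$ by \eqref{nu}. Marking the letters in parentheses attains this bound, so $p(C)=11/4$.

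\subsection{Triangular matrices and general patterns}\label{triangle}
Let $q=1$, let $S$ be the upper triangle, and let $C$ be balanced. Choose $J_i$ among $2m+1$ consecutive intervals of colors according to the height of the lattice path at time $i$. This shows that $S$ accommodates $C$, and the lower triangle is similar. So \eqref{tail} is necessary and sufficient for each balanced starred moment of a triangular matrix.

Any pattern with nonempty interior contains a rectangle. Letting the $J_i$ alternate between its two sides, we see that it accommodates $(xx^*)^n$. Also $p(C)\le4n/(n+1)$ for all words of length at most $2n$. The Main Theorem now gives the following.

\begin{corollary}
Let $X$ be the approximating matrix of a pattern with nonempty interior, with $\E\xi=0$ and $\E|\xi|^2=1$.
\begin{enumerate}
\item $\tr X^C\to\Lambda(C)$ in probability for all $C$ of length at most $2n$ if and only if $t^{4n/(n+1)}\PP(|\xi|>t)\to0$.
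\item $\tr X^C\to\Lambda(C)$ in probability for all $C$ if and only if $\E|\xi|^s<\infty$ for every $s<4$. In that case the convergence is almost sure.
\end{enumerate}
\end{corollary}

\subsection{Patterns whose boundary has positive measure}\label{boundary}
Yadav asks how to treat such patterns. It is known that regularity of the profile is not needed for limits of this kind \cite{Z}, and the question fits into \eqref{profile}. Let $S$ be any set, and let $S'$ be the closure of its interior. A point with irrational coordinates lies in an open cell for every $N$. That cell always meets the interior of $S$ if the point is in $S'$, and it eventually does not otherwise. Hence the approximating matrices satisfy \eqref{profile} with $w=\one_{S'}$. If the boundary of $S$ has measure zero, then $\one_{S'}=\one_S$ almost everywhere.

For an arbitrary measurable $S$, one can instead fill a cell when more than half of its area lies in $S$. By the Lebesgue density theorem, \eqref{profile} then holds with $w=\one_S$. The Main Theorem applies to both constructions.

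\subsection{Open problems}
For accommodating weights, parts (b) and (c) show that $p(C)$ is also the critical exponent for almost sure convergence, but they leave a logarithmic gap. We do not know the exact almost sure condition, nor whether it depends on the pattern. It also remains open to find the threshold for a given pattern that does not accommodate $C$, where Theorem \ref{main} gives only a sufficient condition.

\end{document}
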